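# STABLE RECOVERY OF NON-LINEAR CAUSAL ADDITIVE MODELS UNDER GAUSSIAN LATENT CONFOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlated Gaussian errors offer a simple way to represent latent confounding in non-linear structural equation models. Identifiability theorems for these models compare distributions that are exactly equal. They leave open whether a model that fits almost as well as the truth is almost correct. We answer this question for mechanisms that are additive in the parents. We assume that the map from errors to observations is bi-Lipschitz, that the error covariance is well conditioned, and that the means are bounded. The acyclic mixed graph may be dense and deep, and it may contain bows. Since linear effects can be traded for error correlations, we move them into the errors. The resulting canonical form is exactly what the distribution determines, and we recover it from the density by a closed formula that involves no causal order. Our main theorem bounds the total squared error in the canonical covariance and mechanisms, the latter on a fixed interval, by a constant times the loss in log-likelihood. The constant is independent of the number of variables and of both graphs. Neither faithfulness nor a lower bound on non-linearity is needed. For smooth mechanisms, we obtain a polynomial-time estimator on all such graphs, and a penalized likelihood estimator that is minimax optimal on graphs of bounded degree when the logarithm of the dimension is not too large. The inequality fails if parents may interact.

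## 1 INTRODUCTION

Acyclic directed mixed graphs (ADMGs) describe causal systems in which some common causes are unobserved. Anonymous (2026) proposes to learn such graphs from non-linear structural equations whose Gaussian errors are correlated along bidirected edges. This yields an explicit likelihood and avoids the latent variables of Ashman et al. (2023). That work studies structural identifiability for bow-free graphs under a residual faithfulness condition, and parameter identifiability for a known ancestral graph. Its algorithm combines the likelihood with an acyclicity constraint and a Hessian penalty. For the same type of model, Li et al. (2024) establish generic identifiability under a sublinear growth condition.

Identifiability alone does not show that this approach is tractable. The sample is finite, the optimizer stops early, and the errors are at best approximately Gaussian. One therefore needs to know how wrong a model can be when its likelihood is nearly optimal, and how the answer depends on the number of variables.

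This is difficult even without confounding. Bühlmann et al. (2014) assume a lower bound on the likelihood gap between correct and incorrect orders in causal additive models. Their Remark 3 points out the difficulty of relating this gap to the non-linearity of the mechanisms. For directed trees, Jakobsen et al. (2022) bound the gap by local information-theoretic quantities. The closest structural result is due to Rothenhäusler et al. (2018, Theorem 2.3): two additive models with independent Gaussian errors and the same distribution have standardized residuals that differ by a rotation. After a Cholesky transformation, this also covers correlated errors. We do not claim this qualitative identifiability as new.

A different line of work finds a causal order from derivatives of the log-density, removing one node at a time (Rolland et al., 2022; Montagna et al., 2024). In any such recursion, errors may accumulate along the order. Our argument treats all nodes at once.

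**Contributions.** All positive results concern additive mechanisms and the regularity conditions of Definition 2.1.

- We give a closed formula for the canonical errors, mechanisms and covariance in terms of the observed density (Theorem 3.1). A linear normalization takes the place of a non-linearity constraint.
- We prove that the Rényi divergence between two models bounds the squared distance between their canonical forms, with a dimension-free constant (Theorem 3.2). The models may have different causal orders and different confounding. To our knowledge, this is the first inequality of its kind for non-linear models with latent confounding.
- We deduce stable identification of the graph and the original parameters for ancestral graphs whose edges are sufficiently non-linear or correlated. We also bound the bias caused by non-Gaussian errors (Corollaries 3.1 and 3.2).
- For smooth mechanisms, we prove a finite-sample bound for penalized likelihood under bounded in-degree (Theorem 4.1). We also give an estimator with polynomial sample size and running time that needs no bound on degree or depth and no acyclicity constraint (Theorem 4.2).

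**Outline.** Section 2 defines the models and their canonical form. Section 3 states the inversion formula and the stability theorem, and Section 4 treats estimation. The Appendix contains a counterexample, all proofs and the algorithm.

## 2 BACKGROUND

### 2.1 Mixed graphs

An ADMG $G=([d],D,B)$ has directed edges $D$, which form no directed cycle, and bidirected edges $B$. We write $\mathrm{an}(k)$ for the set of nodes $j\ne k$ with a directed path to $k$. A bow is a pair of nodes joined by edges of both kinds. The graph is ancestral if no bidirected edge joins a node to one of its ancestors. We call $j\to k$ *covering* if it is the only directed path from $j$ to $k$. The ancestor relation is the transitive closure of the covering edges.

### 2.2 Additive structural equation models with latent confounding

A model on $G$ is a triple $\theta=(f,\mu,\Sigma)$ that specifies

$$X_k=\mu_k+\sum_{j}f_{kj}(X_j)+\varepsilon_k,\qquad \varepsilon\sim\mathcal N(0,\Sigma). \tag{1}$$

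Here $f_{kj}\in C^1(\mathbb R)$, $f_{kj}(0)=0$, and $f_{kj}=0$ unless $j\to k$. An off-diagonal entry $\sigma_{jk}$ of $\Sigma$ vanishes unless $j\leftrightarrow k$. Linear mechanisms are allowed.

Put $f(x)=(\sum_jf_{kj}(x_j))_k$, $h(x)=x-\mu-f(x)$ and $K=\Sigma^{-1}$. By acyclicity, $h$ is a bijection with Jacobian determinant one. The law $P_\theta$ of $X$ thus has density

$$p(x)=\det(2\pi\Sigma)^{-1/2}\exp\{-\tfrac12h(x)^\top Kh(x)\}.$$

**Definition 2.1.** *Let $L\ge1$. A model is $L$-regular if $h$ and $h^{-1}$ are $L$-Lipschitz in the Euclidean norm, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $|\mathbb EX_k|\le L$ for all $k$.*

This is a non-linear version of the usual eigenvalue conditions for Gaussian graphical models. It limits the overall amplification in the system. It does not limit degrees, path lengths or the pattern of confounding.

### 2.3 The canonical form

Fix the probability density $\nu(s)=\frac{315}{256}(1-s^2)_+^4$, which is of class $C^3$. Let $\Lambda_{kj}=\int f_{kj}'\,\nu$ be the average slope of $f_{kj}$. A model is *canonical* if $\Lambda=0$. The canonical form $\theta^\circ$ of $\theta$ is defined by

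$$h^\circ=(\mathrm{Id}-\Lambda)^{-1}h,\qquad \Sigma^\circ=(\mathrm{Id}-\Lambda)^{-1}\Sigma(\mathrm{Id}-\Lambda)^{-\top}.$$

Its errors are $\varepsilon^\circ=(\mathrm{Id}-\Lambda)^{-1}\varepsilon$, and its mechanisms are

$$f^\circ_{kj}(s)=\sum_l[(\mathrm{Id}-\Lambda)^{-1}]_{kl}\,\big(f_{lj}(s)-\Lambda_{lj}s\big). \tag{2}$$

**Lemma 2.1.** *If $\theta$ is $L$-regular, then $\theta^\circ$ is canonical and $L^3$-regular, and $P_{\theta^\circ}=P_\theta$. Moreover, $f^\circ_{kj}=0$ unless $j\in\mathrm{an}(k)$. For a covering edge $j\to k$, we have $f^\circ_{kj}(s)=f_{kj}(s)-\Lambda_{kj}s$.*

**Example 2.1.** For the bow $1\to2$, $1\leftrightarrow2$, the canonical form keeps the non-linear part of $f_{21}$. It merges the slope and the confounding into $\sigma^\circ_{12}=\sigma_{12}+\Lambda_{21}\sigma_{11}$. Observational data cannot separate these two summands.

## 3 IDENTIFIABILITY

Let $p_k$ be the marginal density of $X_k$. Write $(s,x_{-k})$ for the vector $x$ with its $k$-th coordinate replaced by $s$, and define

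$$S_k(x)=\int\nu'(s)\log p(s,x_{-k})\,ds .$$

**Theorem 3.1** (Inversion formula). *Let $\theta$ be $L$-regular for some $L$, on any ADMG, and put*

$$Y_k=S_k(X)-\mathbb E[S_k(X)\mid X_k]-(\log p_k)'(X_k). \tag{3}$$

*Then, almost surely,*

$$\Sigma^\circ=\mathrm{Cov}(Y)^{-1},\qquad \varepsilon^\circ=\Sigma^\circ Y,\qquad \mu^\circ+f^\circ(X)=X-\Sigma^\circ Y .$$

*In particular, two regular models have the same law if and only if they have the same canonical form.*

Each $Y_k$ is computed separately, without reference to a graph. We next show that the inversion is stable. Fix $T\ge2$ and $I=[-T,T]$, and let

$$\|g\|^2=\min_{c\in\mathbb R}\int_I(g-c)^2,\qquad \mathrm{dist}^2(\theta,\tilde\theta)=\sum_{j,k}\|f_{kj}-\tilde f_{kj}\|^2+\|\Sigma-\tilde\Sigma\|_F^2 .$$

We compare distributions by the Rényi divergence of order $1/2$,

$$\mathsf R(P,\tilde P)=-2\log\int\sqrt{p\tilde p}\ \le\ \mathrm{KL}(P\,\|\,\tilde P).$$

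The right-hand side is the loss in expected log-likelihood from using $\tilde P$ when the truth is $P$.

**Theorem 3.2** (Dimension-free stability). *There is a constant $C=C(L,T)$ such that, for every $d$ and any two $L$-regular models $\theta,\tilde\theta$ on arbitrary ADMGs with $d$ nodes,*

$$\mathrm{dist}^2(\theta^\circ,\tilde\theta^\circ)\le C\,\mathsf R(P_\theta,P_{\tilde\theta}). \tag{4}$$

The left-hand side sums over all pairs of nodes. Mistakes in different parts of the graph therefore add up in the likelihood, and no choice of error correlations can hide them. The inequality remains valid as the mechanisms approach linearity, where the causal order ceases to be identifiable.

To draw conclusions about graphs, let $\kappa_{kj}$ be the $L^2(I)$-distance of $f_{kj}$ from the affine functions.

**Corollary 3.1** (Graphs and original parameters). *Let $\theta,\tilde\theta$ be $L$-regular models on $G,\tilde G$, and let $\Delta=\mathsf R(P_\theta,P_{\tilde\theta})$. The following hold with positive constants depending only on $L$ and $T$.*

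*(a) The sum of $\kappa_{kj}^2$, over the covering edges $j\to k$ of $G$ for which $j$ is not an ancestor of $k$ in $\tilde G$, is at most $C\Delta$.*

*(b) Let both graphs be ancestral. Suppose that, in both models, every directed edge has $\kappa_{kj}\ge\kappa$ and every bidirected edge has $|\sigma_{jk}|\ge\kappa$. If $\Delta<c\kappa^2$, then $G=\tilde G$ and $\mathrm{dist}^2(\theta,\tilde\theta)\le C\Delta$.*

Part (b) includes the linear parts of the effects and the original error covariance. The next result covers misspecification and inexact optimization together.

**Corollary 3.2** (Non-Gaussian errors). *Let $\theta$ be $L$-regular. Let $P^*$ be generated by the equations of $\theta$ with an error law $\varrho$ such that $\mathrm{KL}(\varrho\,\|\,\mathcal N(0,\Sigma))\le\eta$. If $\tilde\theta$ is $L$-regular and $\mathbb E_{P^*}\log(p_\theta/p_{\tilde\theta})\le\gamma$, then*

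$$\mathrm{dist}^2(\theta^\circ,\tilde\theta^\circ)\le C(L,T)\,(2\eta+\gamma).$$

Thus the error per node is small whenever the non-Gaussianity and the optimization error per node are small, however large $d$ is.

Additivity cannot be dropped from Theorem 3.2.

**Proposition 3.1.** *For small $\delta>0$, there are two non-additive models on three nodes with the following properties. Both have independent standard Gaussian errors, satisfy Definition 2.1 with $L=3$, and have zero average slopes under $\nu^{\otimes3}$. One contains $1\to3$ and the other $3\to1$. Their mechanisms are at squared $L^2(I^3)$-distance of order $\delta^2$, whereas $\mathsf R=O(\delta^4)$.*

## 4 OPTIMIZATION

We now observe independent draws $x^1,\dots,x^n$ from $P_\theta$, with $n\ge2$.

### 4.1 Penalized likelihood

Fix integers $\beta,\bar d\ge1$. For an ADMG $G$ with in-degrees at most $\bar d$, let $\Theta(G)$ be the set of $L$-regular models on $G$ with $\sup|f_{kj}^{(r)}|\le L$ for $1\le r\le\beta$. Appendix B.5 constructs finite nets $\mathcal N_G\subset\Theta(G)$. Let $(\hat G,\hat\theta)$ maximize

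$$\sum_{i=1}^n\log p_{\theta'}(x^i)-2\,\mathrm{pen}(G'),\qquad \mathrm{pen}(G')=\log|\mathcal N_{G'}|+(|D'|+|B'|)\log(2d^2)+1,$$

over all such graphs $G'$ and all $\theta'\in\mathcal N_{G'}$.

**Theorem 4.1** (Statistical rate). *For every such $G$ and every $\theta\in\Theta(G)$,*

$$\mathbb E\,\mathrm{dist}^2(\hat\theta^\circ,\theta^\circ)\le C\Big(|D|\,n^{-\frac{2\beta}{2\beta+1}}+\frac{(d+|D|+|B|)\log(dn)}{n}\Big),$$

*where $C=C(L,T,\beta,\bar d)$. Conversely, let $L\ge2$ and let $G$ be a known graph consisting of disjoint directed edges. Then every estimator has risk at least $c\,|D|\,n^{-2\beta/(2\beta+1)}$ at some $\theta\in\Theta(G)$, where $c=c(\beta)>0$.*

Consider the class of all ADMGs of bounded degree, with $L,d\ge2$ and $\log d\le n^{1/(2\beta+1)}$. The theorem shows that its minimax risk has exact order $d\,n^{-2\beta/(2\beta+1)}$. This is the rate for $d$ separate univariate regressions. The unknown graph and the confounding cost only a constant factor.

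### 4.2 Learning without an acyclicity constraint

The preceding estimator searches over graphs. Theorem 3.1 suggests a different one: estimate each $S_k$ by least squares and then invert. Algorithm 1 in Appendix C does this by solving $O(d)$ linear systems.

**Theorem 4.2** (Polynomial time). *Let $\theta$ be $L$-regular on any ADMG, with $\sup|f_{kj}''|\le L$ for all $j,k$. Given $\epsilon,\delta\in(0,1)$, Algorithm 1 returns $\hat f$ and $\hat\Sigma$ such that*

$$\sum_{j,k}\|\hat f_{kj}-f^\circ_{kj}\|^2+\|\hat\Sigma-\Sigma^\circ\|_F^2\le\epsilon$$

*with probability at least $1-\delta$. It uses at most $C(L,T)\,(d/(\epsilon\delta))^{a}$ samples and arithmetic operations, where $a$ is an absolute constant.*

Suppose in addition that all covering edges have $\kappa_{kj}\ge\kappa$ and that $\epsilon<\kappa^2/4$. By Lemma 2.1, the transitive closure of $\{j\to k:\|\hat f_{kj}\|>\kappa/2\}$ is then the true ancestor relation, on the same event. This holds for dense graphs with bows.

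## 5 CONCLUSION

In regular additive models with correlated Gaussian errors, the canonical mechanisms and covariance depend on the observed distribution in a Lipschitz manner, uniformly in the dimension and the graph. For smooth mechanisms, this makes learning tractable in both sample size and running time.

The results have three main limitations. Our constants deteriorate rapidly with $L$ and $T$, and confounding whose eigenvalues grow with $d$ is not covered uniformly. We have not shown that the polynomial-time estimator attains the minimax rate. Finally, Corollary 3.2 applies to any regular model with a good likelihood, but it does not show that gradient methods find one.

## A AN EXAMPLE WITH INTERACTIONS

*Proof of Proposition 3.1.* Let $\varphi(s)=\tanh(\delta s)/\delta$. In the first model, the only mechanism is $f_3(x)=\delta\varphi(x_1)\varphi(x_2)$. In the second, it is $\tilde f_1(x)=\delta\varphi(x_2)\varphi(x_3)$. The intercepts are zero.

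All partial derivatives are bounded by one, so the residual maps and their inverses are $3$-Lipschitz. The means and average slopes vanish because $\varphi$ is odd. Both mechanisms have squared $L^2(I^3)$-norm of order $\delta^2$. The log-likelihood ratio is

$$\ell=\delta\varphi(x_2)\{x_3\varphi(x_1)-x_1\varphi(x_3)\}-\tfrac12f_3^2+\tfrac12\tilde f_1^2 .$$

Since $|\varphi(s)|\le|s|$ and $|\varphi(s)-s|\le\delta^2|s|^3$, we have $|\ell|\le C\delta^2(1+|x|)^5$. The inequality $(\sqrt p-\sqrt{\tilde p})^2\le\frac14(p+\tilde p)\ell^2$ gives $1-\int\sqrt{p\tilde p}=O(\delta^4)$. □

## B PROOFS

Unless stated otherwise, $C,c>0$ depend only on $L$ and $T$ and may change from line to line.

Write $h(x)=-\mu+\sum_jh^j(x_j)$, where $h^j(s)=se_j-(f_{kj}(s))_k\in\mathbb R^d$. The Jacobian $J(x)$ of $h$ has columns $\dot h^j(x_j)$. For $V=-\log p$ and $j\ne k$,

$$\partial_kV(x)=\dot h^k(x_k)^\top Kh(x),\qquad \partial_j\partial_kV(x)=\dot h^k(x_k)^\top K\dot h^j(x_j).$$

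We use three consequences of $L$-regularity.

**(F1)** For all $x,y$, the matrix $(\dot h^k(y_k)^\top K\dot h^j(x_j))_{k,j}=J(y)^\top KJ(x)$ has operator norm at most $L^3$. With its diagonal set to zero, it has norm at most $2L^3$.

**(F2)** The matrix with columns $h^j(s)$ equals $\int_0^sJ(r,\dots,r)\,dr$, so its operator norm is at most $L|s|$.

**(F3)** The vector $X$ is an $L^{3/2}$-Lipschitz image of a standard Gaussian vector. Hence $\mathbb E|X_k|\le2L^{3/2}$. By Gaussian concentration, a $C$-Lipschitz function of $X$ whose mean is bounded by $C$ has exponential moments of every order, bounded independently of $d$.

### B.1 Proof of Lemma 2.1

The entry $[J(x)^{-1}]_{kj}$ is the sum, over directed paths from $j$ to $k$, of the products of the derivatives along the path. The edges of a path have distinct tails, so the factors depend on distinct coordinates. Therefore

$$\mathrm{Id}-\Lambda=\int J\,d\nu^{\otimes d},\qquad(\mathrm{Id}-\Lambda)^{-1}=\int J^{-1}\,d\nu^{\otimes d}.$$

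Both matrices have norm at most $L$, which gives $L^3$-regularity. The law is unchanged because $h^\circ(X)=\varepsilon^\circ$.

Each summand in (2) has average slope zero. It vanishes unless $j\to l$ and $l\in\mathrm{an}(k)\cup\{k\}$. This forces $j\in\mathrm{an}(k)$, so $\theta^\circ$ is acyclic. For a covering edge, only $l=k$ remains. □

### B.2 Proof of Theorem 3.1

By Lemma 2.1, we may assume that $\theta$ is canonical. Then $\int\nu\,\dot h^k=e_k$. Put $\psi_{kj}(s)=(Kh^j(s))_k$. Integration by parts gives

$$S_k(x)=\int\nu(s)\,\partial_kV(s,x_{-k})\,ds=\mathrm{const}+\sum_{j\ne k}\psi_{kj}(x_j), \tag{5}$$

and, more precisely,

$$(Kh(x))_k=S_k(x)+r_k(x_k),\qquad r_k=\psi_{kk}-\int\nu\,(\dot h^k)^\top Kh^k . \tag{6}$$

For later use, note that for all $j,k$,

$$K_{kj}=-\int\nu'\psi_{kj},\qquad K_{kk}=-\int\nu'r_k . \tag{7}$$

By acyclicity, $X_k-\varepsilon_k$ is a function of $\varepsilon_{-k}$. Gaussian integration by parts in $\varepsilon_k$ (Stein's identity) therefore yields

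$$\mathbb E\big[(S_k(X)+r_k(X_k))\phi(X_k)\big]=\mathbb E[(K\varepsilon)_k\phi(X_k)]=\mathbb E\,\phi'(X_k) \tag{8}$$

for all $\phi\in C_c^1(\mathbb R)$.

The variable $\zeta=(K\varepsilon)_k/K_{kk}$ is $\mathcal N(0,1/K_{kk})$ and independent of $\varepsilon_{-k}$, and $X_k-\zeta$ is a function of $\varepsilon_{-k}$. Thus $p_k$ is a Gaussian convolution. Since $K_{kk}\in[1/L,L]$ and $\mathbb E|X_k|\le C$,

$$p_k+|p_k'|+|p_k''|\le C\ \text{ on }\mathbb R,\qquad p_k\ge c\ \text{ on }I. \tag{9}$$

Equation (8) now says that $\mathbb E[(K\varepsilon)_k\mid X_k]=-(\log p_k)'(X_k)$. Subtracting from (6) its conditional expectation given $X_k$, we obtain $Y=K\varepsilon$. The three formulas follow. They determine $h$ everywhere, since $h$ is continuous and $p>0$. □

### B.3 Proof of Theorem 3.2

By Lemma 2.1, we may assume that both models are canonical, after enlarging $L$. Since $\|\cdot\|$ increases with $T$, we may also assume that $T\ge30L^{3/2}$. Write $P,\tilde P$ for the two laws, $\Delta=\mathsf R(P,\tilde P)$, and $\ell=\tilde V-V$.

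The proof works under a distribution between $P$ and $\tilde P$. We first bound $\tilde\psi_{kj}-\psi_{kj}$ for $j\ne k$ by the variance of $\ell$. We then use (8) to control the diagonal of $\tilde K-K$. Variance bounds in Frobenius norm play a similar role for Ising models in Dagan et al. (2021).

**Step 1: An intermediate distribution.** The function $\Psi(t)=\log\int p^{1-t}\tilde p^{\,t}$ is convex on $[0,1]$ and smooth in the interior. It satisfies $\Psi(0)=\Psi(1)=0$ and $\Psi(1/2)=-\Delta/2$. Convexity gives $-\Delta\le\Psi\le0$, and hence $|\Psi'|\le4\Delta$ on $[1/4,3/4]$. By the mean value theorem, $\Psi''(t)\le16\Delta$ for some $t$ in this interval.

For this $t$, let $Q$ have density $q=e^{-W}\propto p^{1-t}\tilde p^{\,t}$. Then

$$\mathrm{Var}_Q(\ell)=\Psi''(t)\le16\Delta. \tag{10}$$

Moreover, $\mathrm{KL}(Q\|P)=t\Psi'(t)-\Psi(t)\le4\Delta$, and likewise $\mathrm{KL}(Q\|\tilde P)\le4\Delta$. The law $Q$ has all moments because $q\le e^{\Delta}(p+\tilde p)$.

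The inequality of Talagrand (1996) states that $W_2^2(\varrho,\mathcal N(0,\mathrm{Id}))\le2\,\mathrm{KL}(\varrho\,\|\,\mathcal N(0,\mathrm{Id}))$ for every law $\varrho$, where $W_2$ is the quadratic Wasserstein distance. Apply it to the images of $Q$ under $\Sigma^{-1/2}h$ and $\tilde\Sigma^{-1/2}\tilde h$, and glue the two couplings. By (F3), we obtain $Z\sim Q$, $X\sim P$ and $\tilde X\sim\tilde P$ on one probability space with

$$\mathbb E|Z-X|^2+\mathbb E|Z-\tilde X|^2\le C\Delta .$$

Functions written without an argument inside an expectation are evaluated at $Z$.

**Step 2: Weights.** Define

$$u_k(x)=\int_I\sqrt{1+\partial_kV(s,x_{-k})^2}\,ds,\qquad U_k=u_k+\tilde u_k .$$

These functions do not depend on $x_k$, and $|S_k|\le Cu_k$. By (F1), the map $x\mapsto(\partial_kV(s,x_{-k}))_k$ is $2L^3$-Lipschitz for each $s$. Hence $(u_k)_k$ and $(S_k)_k$ are $C$-Lipschitz maps from $\mathbb R^d$ to $\mathbb R^d$. The identity

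$$\partial_kV(s,X_{-k})=\dot h^k(s)^\top K\big(\varepsilon+h^k(s)-h^k(X_k)\big)$$

shows that $\mathbb Eu_k(X)\le C$.

Put $M_k=u_k(X)+\tilde u_k(\tilde X)$ and

$$\begin{aligned}N_k={}&|Z_k-X_k|+|u_k(Z)-u_k(X)|+|S_k(Z)-S_k(X)|\\&+|Z_k-\tilde X_k|+|\tilde u_k(Z)-\tilde u_k(\tilde X)|+|\tilde S_k(Z)-\tilde S_k(\tilde X)|.\end{aligned}$$

By Step 1, (F3) and Cauchy–Schwarz,

$$U_k(Z)\le M_k+N_k,\qquad\mathbb Ee^{2M_k}\le C,\qquad\sum_k\mathbb EN_k^2\le C\Delta . \tag{11}$$

We next reweight $q$ so as to cancel its dependence on one coordinate, an idea taken from interaction screening (Vuffray et al., 2016). Let

$$\omega_k(x)=\exp\{W(x)-W(0,x_{-k})-U_k(x)\},\qquad w_k=\mathbf 1\{x_k\in I\}\,\omega_k .$$

For $x_k\in I$ we have $|W(x)-W(0,x_{-k})|\le U_k(x)$. Therefore

$$q\omega_k\text{ does not depend on }x_k,\qquad e^{-2U_k}\le\omega_k\le1\ \text{ for }x_k\in I. \tag{12}$$

By (11), (12) and Cauchy–Schwarz, every measurable function $\Gamma$ satisfies

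$$\mathbb E\big[\mathbf 1\{Z_k\in I,\ N_k\le1\}\,|\Gamma|\big]\le C\,(\mathbb E\,w_k\Gamma^2)^{1/2}. \tag{13}$$

For $j\neq k$, let

$$a_{kj}=\partial_j\log\omega_k=\int_0^{x_k}\partial_j\partial_kW(s,x_{-k})\,ds-\partial_jU_k .$$

For $x_k\in I$, we have $|a_{kj}(x)|\le A_{kj}(x_j)$, where

$$A_{kj}(x_j)=2\int_I\big(|\partial_j\partial_kV|+|\partial_j\partial_k\tilde V|\big)(s,x_{-k})\,ds$$

depends on $x_j$ only. By (F1) and Minkowski's inequality,

$$\sum_{j\ne k}A_{kj}(x_j)^2\le C\ \text{ for all }x,\qquad\sum_{j\ne k}\alpha_{kj}^2\le C,\quad\text{where }\alpha_{kj}=\int_IA_{kj}. \tag{14}$$

By (12), the function $\rho=q\omega_j\omega_k$ satisfies

$$\partial_j\rho=a_{kj}\rho,\qquad\partial_k\rho=a_{jk}\rho,\qquad\partial_j\partial_k\rho=(a_{jk}a_{kj}+\partial_j\partial_kW)\rho . \tag{15}$$

In particular, when the other coordinates are fixed, $\rho$ varies by at most a factor $C$ over $(x_j,x_k)\in I^2$. So if $\varphi\ge0$ and $\bar\varphi$ is its Lebesgue average over $(x_j,x_k)\in I^2$, then

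$$c\,\mathbb E[w_jw_k\bar\varphi]\le\mathbb E[w_jw_k\varphi]\le C\,\mathbb E[w_jw_k\bar\varphi]. \tag{16}$$

Call a node $k$ *good* if $\mathbb EN_k^2\le1$. By (11), at most $C\Delta$ nodes are not good. A good node has $\mathbb E|Z_k|\le T/10$ and $\mathbb EU_k\le C$. For two good nodes, Markov's inequality shows that $Z_j,Z_k\in I$ and $U_j,U_k\le10C$ hold together with probability at least $3/5$. Hence

$$\pi_{jk}:=\mathbb E[w_jw_k]\ge c\qquad\text{for good }j\ne k. \tag{17}$$

**Step 3: Two inequalities for additive functions.** In the following lemmas, all univariate functions are continuous and grow at most linearly.

**Lemma B.1.** *Let $\int_Ib_k=0$ and $\int_Ib_k^2\le1$, and let $\Gamma_k(x)=c_k+\sum_{j\ne k}g_{kj}(x_j)$. Put $\mathcal A=\sum_k\mathbb E\,w_k\Gamma_k^2$ and $\mathcal S=\sum_{j\ne k}\|g_{kj}\|^2$. Then*

$$\mathbb E\Big(\sum_kw_k\,b_k(Z_k)\,\Gamma_k\Big)^2\le C(\mathcal A+\mathcal S).$$

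*Proof.* After changing $c_k$, we may assume that $\int_Ig_{kj}=0$. By (12),

$$\mathbb E[w_kb_k^2\Gamma_k^2]=\Big(\frac1{2T}\int_Ib_k^2\Big)\,\mathbb E[w_k\Gamma_k^2]\le\mathbb E[w_k\Gamma_k^2]. \tag{18}$$

Since $w_k\le1$, the diagonal terms of the square sum to at most $\mathcal A$.

Fix $j\ne k$. Write $\Gamma_k=\Gamma_k^j+g_{kj}(x_j)$ and $\Gamma_j=\Gamma_j^k+g_{jk}(x_k)$. Neither $\Gamma_k^j$ nor $\Gamma_j^k$ depends on $(x_j,x_k)$. The primitive $\tau_k(s)=\int_{-T}^sb_k$ is bounded by $C$ on $I$ and vanishes at both endpoints. Integrating by parts with (15), we find that the $(j,k)$ cross term equals

$$\begin{aligned}&\mathbb E[w_jw_k\,b_jb_k\,g_{jk}g_{kj}]&&\text{(I)}\\
{}-{}&\mathbb E[w_jw_k\,b_j\tau_k\,a_{jk}\Gamma_j^k\,g_{kj}]-\mathbb E[w_jw_k\,b_k\tau_j\,a_{kj}\Gamma_k^j\,g_{jk}]&&\text{(II)}\\
{}+{}&\mathbb E[w_jw_k\,\tau_j\tau_k\,a_{jk}\Gamma_j^k\,a_{kj}\Gamma_k^j]&&\text{(III)}\\
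{}+{}&\mathbb E[w_jw_k\,\tau_j\tau_k\,(\partial_j\partial_kW)\,\Gamma_j^k\Gamma_k^j].&&\text{(IV)}\end{aligned}$$

By (16), $|\text{(I)}|\le C\|g_{jk}\|\|g_{kj}\|$. Also by (16),

$$\mathbb E\big[w_jw_k\,(1+b_j(Z_j)^2)\,g_{jk}(Z_k)^2\big]\le C\|g_{jk}\|^2 . \tag{19}$$

Using $(\Gamma_j^k)^2\le2\Gamma_j^2+2g_{jk}^2$ together with (14), (18) and (19), we get

$$\sum_{j\ne k}\mathbb E\big[w_jw_k(1+b_j^2)\,a_{jk}^2(\Gamma_j^k)^2\big]\le C(\mathcal A+\mathcal S). \tag{20}$$

The inequality $2|yz|\le y^2+z^2$, with (19) and (20), bounds the sums of (II) and (III) by $C(\mathcal A+\mathcal S)$.

For (IV), expand

$$\Gamma_j^k\Gamma_k^j=\Gamma_j\Gamma_k-\Gamma_jg_{kj}-g_{jk}\Gamma_k+g_{jk}g_{kj}.$$

Let $H$ be the matrix with off-diagonal entries $\partial_j\partial_kW$ and zero diagonal. By (F1), its operator norm is at most $C$. Summed over $j\ne k$, the first term is the quadratic form of $H$ at the vector $(w_k\tau_k\Gamma_k)_k$, so it contributes at most $C\mathcal A$. The second contributes at most

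$$C\sum_{j\ne k}\mathbb E\big[w_jw_k(H_{jk}^2\Gamma_j^2+g_{kj}^2)\big]\le C(\mathcal A+\mathcal S),$$

because $\sum_kH_{jk}^2\le C$. The third is symmetric to the second. The fourth contributes at most $C\mathcal S$ by (19). □

**Lemma B.2.** *Fix $k$ and let $\Gamma(x)=c_0+\sum_{j\ne k}g_j(x_j)$. Then*

$$\sum_{j\ne k}\pi_{jk}^2\|g_j\|^2\le C\,\mathbb E\,w_k\Gamma^2 .$$

*Proof.* Assume that $\int_Ig_j=0$. Denote the left-hand side by $\mathcal B$, and put $\mathcal E=\mathbb E\,w_k\Gamma^2$ and $\Phi=\sum_{j\ne k}\pi_{jk}w_jg_j$. Lemma B.1, applied with constant functions $\Gamma_j$, gives $\mathbb E\Phi^2\le C\mathcal B$. Hence $|\mathbb E[w_k\Gamma\Phi]|\le C\sqrt{\mathcal E\mathcal B}$.

On the other hand, with $\Gamma^j=\Gamma-g_j$,

$$\mathbb E[w_k\Gamma\Phi]=\sum_{j\ne k}\pi_{jk}\mathbb E[w_jw_kg_j^2]+\sum_{j\ne k}\pi_{jk}\mathbb E[w_jw_kg_j\Gamma^j].$$

By (16), the first sum is at least $c\mathcal B$. In the second, integrate by parts in $x_j$. The primitive of $g_j$ is bounded by $C\|g_j\|$, so (15) and (16) give

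$$|\mathbb E[w_jw_kg_j\Gamma^j]|\le C\|g_j\|\,\mathbb E\big[w_jw_kA_{kj}|\Gamma^j|\big]\le C\|g_j\|\,\alpha_{kj}\,\mathbb E\big[w_jw_k|\Gamma^j|\big].$$

The function $\Gamma^j$ is the average of $\Gamma$ over $x_j\in I$. By (16) again, the last expectation is at most $C\,\mathbb E[w_jw_k|\Gamma|]\le C\sqrt{\mathcal E}$. By (14) and Cauchy–Schwarz, the second sum is thus at most $C\sqrt{\mathcal E\mathcal B}$ in absolute value. We conclude that $c\mathcal B\le C\sqrt{\mathcal E\mathcal B}$. □

**Step 4: Off-diagonal terms.** From now on, take $\Gamma_k=\tilde S_k-S_k$. By (5), its components are $g_{kj}=\tilde\psi_{kj}-\psi_{kj}$. Define $\mathcal A$ and $\mathcal S$ as in Lemma B.1.

By Lemma B.2 and (17), pairs of good nodes contribute at most $C\mathcal A$ to $\mathcal S$. By (F2), the matrix $(g_{kj}(s))_{k,j}$ has norm at most $C$ for $s\in I$, so any single row or column contributes at most $C$. Since at most $C\Delta$ nodes are not good,

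$$\mathcal S\le C(\mathcal A+\Delta).$$

Let $\Phi=\sum_kw_k\,\nu'(x_k)\,\Gamma_k$. Recall that $q\omega_k\Gamma_k$ does not depend on $x_k$, that $\int\nu'=0$, and that $\int\nu'(s)\ell(s,x_{-k})\,ds=-\Gamma_k(x)$. Integrating the $k$-th summand first in $x_k$, we obtain

$$\mathbb E\Phi=0,\qquad\mathbb E[\ell\Phi]=-\frac{\mathcal A}{2T}.$$

Cauchy–Schwarz, (10) and Lemma B.1 now give

$$\mathcal A^2\le C\,\mathrm{Var}_Q(\ell)\,\mathbb E\Phi^2\le C\Delta(\mathcal A+\mathcal S)\le C\Delta(\mathcal A+\Delta).$$

As $\mathcal A$ is finite, it follows that

$$\mathcal A+\mathcal S\le C\Delta . \tag{21}$$

**Step 5: Diagonal terms.** Let $\phi=\nu'/p_k$. It is supported in $[-1,1]$, and $|\phi|+|\phi'|+|\phi''|\le C$ by (9). Apply (8) with this same $\phi$ in both models and subtract:

$$\begin{aligned}\mathbb E[(\tilde r_k\phi)(\tilde X_k)]-\mathbb E[(r_k\phi)(X_k)]={}&\mathbb E[\phi'(\tilde X_k)-\phi'(X_k)]\\&+\mathbb E[S_k(X)\phi(X_k)-\tilde S_k(\tilde X)\phi(\tilde X_k)].\end{aligned}$$

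By (6), $\tilde r_k\phi$ is $C$-Lipschitz. Replacing $\tilde X_k$ by $X_k$ on the left thus changes it by at most $C\,\mathbb EN_k$. By (7), the left side then becomes $\int\nu'(\tilde r_k-r_k)=K_{kk}-\tilde K_{kk}$.

The first term on the right is at most $C\,\mathbb EN_k$ in absolute value. For the second, we use

$$|S_k(X)\phi(X_k)-S_k(Z)\phi(Z_k)|\le C(1+M_k)N_k$$

and the same bound for the other model. Altogether,

$$|\tilde K_{kk}-K_{kk}|\le C\,\mathbb E\big[\mathbf 1\{Z_k\in I\}|\Gamma_k|\big]+C(\mathbb EN_k^2)^{1/2}.$$

On the event $N_k\le1$, we apply (13). On the event $N_k>1$, we have $|\Gamma_k|\le CU_k\le C(1+M_k)N_k$. Hence

$$|\tilde K_{kk}-K_{kk}|^2\le C\,\mathbb E\,w_k\Gamma_k^2+C\,\mathbb EN_k^2 .$$

By (11) and (21), these terms sum to at most $C\Delta$.

**Step 6: Solving for the parameters.** By (7), $|\tilde K_{kj}-K_{kj}|\le C\|g_{kj}\|$ for $j\ne k$. Together with (21) and Step 5, this gives $\|\tilde K-K\|_F^2\le C\Delta$. The same bound holds for $\Sigma-\tilde\Sigma=\tilde\Sigma(\tilde K-K)\Sigma$.

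The vector $\tilde h^j-h^j=(f_{kj}-\tilde f_{kj})_k$ has $j$-th entry zero. Therefore

$$\tilde K_{-j,-j}\,(f_{kj}-\tilde f_{kj})_{k\ne j}=(g_{kj})_{k\ne j}-\big((\tilde K-K)h^j\big)_{-j}.$$

The principal submatrix $\tilde K_{-j,-j}$ has eigenvalues at least $1/L$. By (F2), $\sum_j|(\tilde K-K)h^j(s)|^2\le C\|\tilde K-K\|_F^2$ for $s\in I$. Centering on $I$, squaring, integrating and summing over $j$ yields

$$\sum_{j,k}\|f_{kj}-\tilde f_{kj}\|^2\le C\mathcal S+C\|\tilde K-K\|_F^2\le C\Delta .\qquad\square$$

### B.4 Proofs of the corollaries

*Proof of Corollary 3.1.* (a) For each edge in the sum, Lemma 2.1 gives $\tilde f^\circ_{kj}=0$ and $\|f^\circ_{kj}\|\ge\kappa_{kj}$. Apply Theorem 3.2.

(b) For small $c$, applying (a) in both directions shows that the two graphs have the same ancestor relation. Let $j\in\mathrm{an}(k)$. Then $\varepsilon_j^\circ$ is a linear combination of errors at ancestors of $k$. By ancestrality, $[(\mathrm{Id}-\Lambda)\Sigma^\circ]_{kj}=\mathrm{Cov}(\varepsilon_k,\varepsilon^\circ_j)=0$, and the same holds in the second model. Thus

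$$[(\tilde\Lambda-\Lambda)\tilde\Sigma^\circ]_{kj}=[(\mathrm{Id}-\Lambda)(\tilde\Sigma^\circ-\Sigma^\circ)]_{kj}\qquad\text{for }j\in\mathrm{an}(k).$$

Row $k$ of $\tilde\Lambda-\Lambda$ is supported on $\mathrm{an}(k)$. Inverting the corresponding principal submatrix of $\tilde\Sigma^\circ$ and summing over the rows gives $\|\tilde\Lambda-\Lambda\|_F\le C\|\tilde\Sigma^\circ-\Sigma^\circ\|_F$.

Now $h=(\mathrm{Id}-\Lambda)h^\circ$ and $\Sigma=(\mathrm{Id}-\Lambda)\Sigma^\circ(\mathrm{Id}-\Lambda)^\top$. So (F2) and Theorem 3.2 give $\mathrm{dist}^2(\theta,\tilde\theta)\le C\Delta$. An edge present in only one graph would contribute at least $\kappa^2$ to this distance, which is impossible for small $c$. □

*Proof of Corollary 3.2.* Since $h$ is a bijection, $\mathrm{KL}(P^*\|P_\theta)\le\eta$. Hence $\mathrm{KL}(P^*\|P_{\tilde\theta})\le\eta+\gamma$. By Jensen's inequality,

$$\mathsf R(P_\theta,P_{\tilde\theta})\le-2\log\mathbb E_{P^*}\frac{\sqrt{p_\theta p_{\tilde\theta}}}{p^*}\le\mathrm{KL}(P^*\|P_\theta)+\mathrm{KL}(P^*\|P_{\tilde\theta}).$$

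Apply Theorem 3.2. □

### B.5 Proof of Theorem 4.1

Here constants may also depend on $\beta$ and $\bar d$.

*The nets.* Consider the functions on a unit interval whose derivatives of orders $0,\dots,\beta$ are bounded by $M$. Their sup-norm metric entropy at scale $t$ is at most $C(M/t)^{1/\beta}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). On $[i,i+1]$, our mechanisms have $M\le C(1+|i|)$. Use scale $te^{|i|-1}$ on this interval and sum over $i\in\mathbb Z$. This gives entropy at most $Ct^{-1/\beta}$ in the norm $\sup_se^{-|s|}|g(s)|$. The entries of $\Sigma$ are bounded, and so are those of $\mu$, because the in-degree is bounded.

Partition $\Theta(G)$ into cells of diameter $n^{-\beta/(2\beta+1)}$ in each mechanism, in this norm, and of diameter $n^{-1/2}$ in each of the $2d+|B|$ scalar parameters. Let $\mathcal N_G$ contain one model from each nonempty cell. Then

$$\log|\mathcal N_G|\le C|D|\,n^{1/(2\beta+1)}+C(d+|B|)\log n .$$

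*Approximation.* Let $\bar\theta\in\mathcal N_G$ lie in the cell of $\theta$, and put $v=\bar h(X)-h(X)$. Then

$$\mathrm{KL}(P_\theta\|P_{\bar\theta})=\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\bar\Sigma)\big)+\mathbb E[v^\top\bar K\varepsilon]+\tfrac12\mathbb E[v^\top\bar Kv].$$

Each $v_k$ is a function of $\varepsilon_{-k}$, so $\mathbb E[v^\top K\varepsilon]=0$. We may thus replace $\bar K$ by $\bar K-K$ in the middle term. By Cauchy–Schwarz, (F3) and the in-degree bound,

$$\mathrm{KL}(P_\theta\|P_{\bar\theta})\le C\big(\|\bar\Sigma-\Sigma\|_F^2+\mathbb E|v|^2\big)\le C\Big(|D|\,n^{-\frac{2\beta}{2\beta+1}}+\frac{d+|B|}n\Big).$$

*Estimation.* We use the argument of Barron & Cover (1991) and Zhang (2006). There are at most $2d^2$ possible edges, so $\sum_{G'}|\mathcal N_{G'}|e^{-\mathrm{pen}(G')}\le1$. For each fixed $\theta'$,

$$\mathbb E\exp\Big\{\tfrac12\sum_i\log\frac{p_{\theta'}}{p_\theta}(x^i)+\tfrac n2\,\mathsf R(P_\theta,P_{\theta'})\Big\}=1 .$$

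Multiply by $e^{-\mathrm{pen}(G')}$, sum over all pairs $(G',\theta')$, and keep only the selected pair. Jensen's inequality and the definition of the estimator give

$$\mathbb E\,\mathsf R(P_\theta,P_{\hat\theta})\le\frac1n\mathbb E\Big[\sum_i\log\frac{p_\theta}{p_{\hat\theta}}(x^i)+2\,\mathrm{pen}(\hat G)\Big]\le\mathrm{KL}(P_\theta\|P_{\bar\theta})+\frac{2\,\mathrm{pen}(G)}n .$$

Theorem 3.2 now yields the upper bound.

*Lower bound.* Take $\Sigma=\mathrm{Id}$, $\mu=0$ and $m=\lceil n^{1/(2\beta+1)}\rceil$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with integral zero and with derivatives of orders $0,\dots,\beta$ bounded by one. On each edge, use the sum of an arbitrary subset of the functions

$$s\mapsto m^{-\beta}\varphi(m(s-1)-i),\qquad i=0,\dots,m-1.$$

These functions are supported in $[1,2]$. The resulting models are therefore canonical, and they belong to $\Theta(G)$.

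The bumps are orthogonal and have squared norm $cm^{-2\beta-1}$. Two models that differ in one bump have $n$-sample Kullback–Leibler divergence at most $\frac n2m^{-2\beta-1}\le\frac12$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator misclassifies a constant fraction of the $|D|m$ bumps in expectation, under some model. Its risk there is at least $c|D|m^{-2\beta}$. □

## C ALGORITHM

Let $m\ge d$ be an integer, and let $\chi_l$ be the piecewise linear hat functions of half-width $1/m$ centered on the grid $m^{-1}\mathbb Z\cap[-m,m]$. For node $k$, use the features $\chi_l(x_k)$ and $\chi_l(x_k)\chi_{l'}(x_j)$ with $j\ne k$. There are at most $9m^5$ of them. Write $g_z$ for their linear combination with coefficient vector $z$. The first step below is weighted score matching (Hyvärinen, 2007).

**Algorithm 1.** Split the sample into two halves, with empirical means $\mathbb E_1$ and $\mathbb E_2$. Set $\lambda=m^{-9}$.

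1. For each $k$, let $\hat z$ minimize the convex quadratic function
$$\mathbb E_1\big[\nu(x_k)g_z^2-2\,\partial_k(\nu(x_k)g_z)\big]+\lambda|z|^2 .$$
2. Compute $\hat S_k(x)=\int\nu(s)g_{\hat z}(s,x_{-k})\,ds=\mathrm{const}+\sum_{j\ne k}\hat\psi_{kj}(x_j)$, where $\hat\psi_{kj}(0)=0$.
3. Let $\hat p_k$ be the histogram of the $k$-th coordinate in the first half, with bin width $1/m$. Set
$$\hat K_{kj}=-\int\nu'\hat\psi_{kj}\quad(j\ne k),\qquad\hat K_{kk}=\mathbb E_2\Big[\hat S_k(x)\frac{\nu'(x_k)}{\hat p_k(x_k)}\Big]-\int\nu''\log\hat p_k ,$$
and symmetrize $\hat K$. Only values of $\hat p_k$ on $[-1,1]$ are used.
4. Return $\hat\Sigma=\hat K^{-1}$, $\hat f_{jj}=0$ and
$$(\hat f_{kj}(s))_{k\ne j}=\hat K_{-j,-j}^{-1}\big(\hat K_{kj}\,s-\hat\psi_{kj}(s)\big)_{k\ne j}.$$

If a required histogram value vanishes or a matrix is singular, return zero. All integrands are piecewise polynomial, so the running time is polynomial in $m$ and $n$. We count a logarithm as one operation.

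*Proof of Theorem 4.2.* Replace $\theta$ by $\theta^\circ$, and enlarge $L$ and $T$ as in B.3. Then $|\ddot h^k|\le C\sqrt d$. Also $|\mu|=|h(0)-\mathbb Eh(X)|\le L\,\mathbb E|X|\le C\sqrt d$.

*Approximation.* We have

$$\partial_kV(x)=\dot h^k(x_k)^\top K\big(h^k(x_k)-\mu\big)+\sum_{j\ne k}\dot h^k(x_k)^\top Kh^j(x_j).$$

Interpolate each of these $d$ terms on the grid, and call the coefficient vector $z^*$. Its entries are at most $Cm$ in absolute value, so $|z^*|^2\le Cm^7$.

Let $|x_k|\le1$. The first term has interpolation error at most $Cd/m$. The $j$-th term of the sum has error at most $C\sqrt d\,(1+|x_j|)/m$ if $|x_j|\le m$, and at most $C|x_j|\le Cx_j^2/m$ otherwise. Therefore

$$\mathcal L(z):=\mathbb E\big[\nu(X_k)\,(g_z(X)-\partial_kV(X))^2\big]\quad\text{satisfies}\quad\mathcal L(z^*)\le Cd^4/m^2 .$$

*Sampling error.* By integration by parts, the unpenalized objective in step 1 has expectation $\mathcal L(z)-\mathcal L(0)$. Its coefficients, and the required histogram frequencies, are $m^{O(1)}$ averages of variables bounded by $Cm$. By Chebyshev's inequality and a union bound, $n=Cm^{O(1)}/\delta$ samples ensure the following for all $k$, with probability at least $1-\delta/2$:

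- the objective differs from its expectation by at most $\lambda(1+|z|^2)$ for every $z$;
- $|\hat p_k-p_k|\le C/m$ on $[-1,1]$, where we also use (9).

On this event, comparing the penalized objective at $\hat z$ and $z^*$ gives

$$\mathcal L(\hat z)\le\mathcal L(z^*)+2\lambda(1+|z^*|^2)\le Cd^4/m^2 .$$

*Inversion.* Use the constructions of B.3 with $\tilde\theta=\theta$ and $Z=X=\tilde X$. Then $N_k=0$, and every node is good. By (5), Jensen's inequality and (12),

$$\mathbb E\,w_k(\hat S_k-S_k)^2\le2T\,\mathcal L(\hat z).$$

Lemma B.2, (17) and (13) therefore give

$$\sum_{j\ne k}\|\hat\psi_{kj}-\psi_{kj}\|^2\le Cd^4/m^2,\qquad\mathbb E\big[\mathbf 1\{X_k\in I\}\,|\hat S_k-S_k|\big]\le Cd^2/m . \tag{22}$$

Taking $\phi=\nu'/p_k$ in (8) and using (7), we obtain

$$K_{kk}=\mathbb E\Big[S_k(X)\frac{\nu'(X_k)}{p_k(X_k)}\Big]-\int\nu''\log p_k .$$

Let $m\ge C$, so that $\hat p_k\ge c$ on $[-1,1]$. Given the first half of the sample, the bias of $\hat K_{kk}$ is at most $Cd^2/m$, by (9), (22) and $\mathbb E|S_k|\le C$. The ridge penalty ensures $|\hat z|\le Cm^{O(1)}$, so $\hat S_k$ is bounded by $Cm^{O(1)}$. Chebyshev's inequality then gives $|\hat K_{kk}-K_{kk}|\le Cd^2/m$ for all $k$, with conditional probability at least $1-\delta/2$.

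Together with (7) and (22), this shows that $\|\hat K-K\|_F^2\le Cd^5/m^2$. For $m\ge Cd^3$, the matrix $\hat K$ and its principal submatrices thus have eigenvalues at least $1/(2L)$.

The formula in step 4 is exact when evaluated at $K$ and $\psi$. Hence the squared error in column $j$ of $\hat f$ is at most

$$C\|\hat K-K\|_F^2+C\sum_{k\ne j}\|\hat\psi_{kj}-\psi_{kj}\|^2 .$$

The total squared error in $\hat f$ and $\hat\Sigma$ is therefore at most $Cd^6/m^2$. Choosing $m=\lceil Cd^3/\sqrt\epsilon\,\rceil$ completes the proof. □
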